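# Detection of sparse additive functions under an optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d$ variables is a sum of $K$ univariate components of Sobolev smoothness $\tau>1/2$, each of norm at least $r$. We test whether it is constant, in Gaussian white noise of level $\epsilon\le1$, when the statistician chooses in advance where to observe it. For $K=d^{1-b}$, $b\in(0,1)$ and $d\to\infty$, the best deterministic design has separation rate $(\epsilon^4/K)^{\tau/(4\tau+1)}$. This improves on the uniform design by a power of $d$. The separation radius is within a factor $2.6$ of the best radius achievable when the active variables are known. For randomized designs we find the exact asymptotic minimax error, $\exp\{-Kr^2/(\epsilon\log M)^2\}$, provided that $M=r^{-1/\tau}/K\to\infty$. If $r\to0$ and $M$ stays bounded, the rate for randomized designs is parametric.

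## 1. Introduction

Additivity and sparsity are imposed on functions of many variables in order to escape the curse of dimensionality. In signal detection the escape has so far been partial. The known separation rates are worse, by a power of the dimension, than they would be if the active variables were known. These rates assume that observations are spread uniformly over the cube. We show that this assumption is responsible for the whole loss, up to a constant factor.

We observe
$$dX(s)=f(t(s))\,ds+\epsilon\,dW(s),\qquad s\in[0,1],\tag{1.1}$$
where $W$ is a Wiener process and the measurable map $t:[0,1]\to[0,1]^d$ is the *design*. By sufficiency, only the image of Lebesgue measure under $t$ matters. If this image is uniform, (1.1) is equivalent to the usual $d$-dimensional white noise model. If $t$ has $n$ equal steps, (1.1) is a regression model with noise variance $n\epsilon^2$. A *randomized* design also depends on a random seed, which is independent of $W$ and known to the statistician. Designs never depend on the observations.

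The null hypothesis is that $f$ is constant. The alternative $\mathcal F(r)$ consists of the functions
$$f(t)=f_0+\sum_{j\in S}f_j(t_j),\qquad |S|=K,\qquad \|f_j\|_{(\tau)}\le1,\quad \|f_j\|_2\ge r\quad(j\in S).\tag{1.2}$$
Here $f_0\in\mathbb R$ and $S\subset\{1,\dots,d\}$ are unknown. The components are periodic with mean zero, and $\|\cdot\|_{(\tau)}$ is the Sobolev seminorm of a fixed order $\tau>1/2$. Our questions are: *how small can $r$ be if the design is chosen optimally, and which designs and tests achieve this?*

For the uniform design, rates were obtained by Ingster and Lepski [10] in the closely related multichannel model. Gayraud and Ingster [8] found sharp boundaries under high sparsity, and their paper is our starting point. Kotekal and Gao [13] gave nonasymptotic rates for general kernel classes.

The choice of measurements has been studied for sparse vectors [1, 17]. In particular, Arias-Castro [1] showed that it can make detection much easier than support recovery. Sequential sampling of coordinates is treated in [4, 16]. These works do not cover (1.2), where the unknown components are functions and only point values of their sum can be measured.

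We obtain two main results.

* **Deterministic designs.** No design can improve asymptotically on the error that the uniform design attains when $S$ is known. Conversely, one design, the same for all $S$, attains that error once $r$ is multiplied by $(27/4)^{2\tau/(4\tau+1)}<2.6$. This holds under the growth condition (5.1), which includes all $K=d^{1-b}$ with $\epsilon\le 1$ and $d\to\infty$. We do not know whether $27/4$ is the best constant.
* **Randomized designs.** For $r\to0$ and arbitrary $K\le d$, the total norm needed for detection exceeds the parametric rate $\epsilon$ by at most a logarithmic factor. We determine this factor, and also the exact asymptotic error when $r^{-1/\tau}/K\to\infty$.

Several ingredients have a history. Random shifts of a regular design go back to [5]. Independent measurement matrices for signals with a common support are used in distributed compressed sensing [3]. Our randomized design is a calibrated form of Levin's strategy of dividing effort between scales; see [9]. A logarithmic cost of nonsequential sampling for rare alternatives of a single strength appears in [12, 15]. Truncated likelihood ratios are used as in [8, 11].

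Section 2 recalls the boundaries for the uniform design. Sections 3 and 4 fix the notation and describe the extremal problem. The main results are in Section 5, and Section 6 treats a larger alternative. Section 7 contains the proofs.

## 2. Detection boundaries under the uniform design

Let $a(r)\asymp\epsilon^{-2}r^{2+1/(2\tau)}$ be the signal-to-noise ratio of the one-variable problem, defined in (4.1). Put
$$u=\sqrt K\,a(r).$$
If $S$ is known, the minimax total error under the uniform design is $2\Phi(-u/2)+o(1)$, where $\Phi$ is the standard normal distribution function.

Now let $S$ be unknown and $K=d^{1-b}$. By [8], the detection boundary for $b\le1/2$ is $u\asymp d^{b/2}$. For $b>1/2$ and $\log d=o(\epsilon^{-2/(2\tau+1)})$, it is
$$u\sim\varphi(b)\sqrt{K\log d},$$
where $\varphi(b)=\sqrt{2b-1}$ for $b\le3/4$ and $\varphi(b)=\sqrt2(1-\sqrt{1-b})$ otherwise. In both cases $u$ must grow like a power of $d$. With an optimal deterministic design the boundary will be $u\asymp1$ for every $b$.

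## 3. The statistical testing problem

For $k\ge1$ let $\phi_k(s)=\sqrt2\cos(2\pi ks)$ and $\phi_{-k}(s)=\sqrt2\sin(2\pi ks)$. For $g=\sum_{k\ne0}\theta_k\phi_k$ put
$$\|g\|_{(\tau)}^2=\sum_k(2\pi|k|)^{2\tau}\theta_k^2.$$
The total error of a design and a test $\psi$ is
$$\sup_{f\ \mathrm{constant}}\mathbb E_f\psi+\sup_{f\in\mathcal F(r)}\mathbb E_f(1-\psi).$$
Expectations include the seed, if there is one, and $\sup\emptyset=0$. Let $\gamma_{\rm det}$ and $\gamma_{\rm ran}$ be the infima of the total error over all tests and over deterministic and randomized designs, respectively. Designs and tests may depend on $(d,K,\epsilon,r,\tau)$. Both infima are nonincreasing in $r$ and nondecreasing in $\epsilon$.

Limits are taken along sequences of values of $(d,K,\epsilon,r)$. The letter $C$ denotes constants that do not change along the sequence.

We build designs by concatenation. Spending a fraction $\lambda$ of the time on a map $t':[0,1]\to[0,1]^d$ gives, after normalization, the observation
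$$Y=\sqrt\lambda\,\epsilon^{-1}f\circ t'+\xi,\tag{3.1}$$
where $\xi$ is a standard white noise on $L_2[0,1]$. Different pieces have independent noises.

We write $\|A\|$ and $\|A\|_F$ for the operator and Hilbert–Schmidt norms. For a nonnegative operator $A$ of finite rank, put
$$Q_A(Y)=\langle Y,AY\rangle-\operatorname{tr}A.$$
For an operator $A$ on $L_2[0,1]$ and an additive function $f$, put $A[f]=\sum_{j\in S}\langle f_j,Af_j\rangle$.

## 4. Extremal problem

One-variable detection is governed by the minimum of $\sum_k\theta_k^4/(2\epsilon^4)$ subject to $\|g\|_{(\tau)}\le1$ and $\|g\|_2\ge r$; see [6, 11, 8]. Define $m$ and $a(r)$ by
$$(2\pi m)^{2\tau}r^2=4\tau+1,\qquad a^2(r)=\frac{(2\tau+1)\,r^4}{2(4\tau+1)\,m\,\epsilon^4}.\tag{4.1}$$
Put
$$\zeta(y)=(1-|y|^{2\tau})_+,\qquad v_k(r)=\frac{(2\tau+1)r^2}{4\tau m}\,\zeta(k/m),\quad k\ne0.$$
As $r\to0$, Riemann sums give
$$\sum_kv_k(r)\sim r^2,\qquad\sum_k(2\pi|k|)^{2\tau}v_k(r)\to1,\qquad\sum_kv_k^2(r)\sim2\epsilon^4a^2(r).\tag{4.2}$$

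Let $D$ be the operator with $D\phi_k=\zeta(k/m)\phi_k$ that vanishes on constants. Then
$$\|D\|_F^2\sim\frac{16\tau^2m}{(2\tau+1)(4\tau+1)}.$$
Since $\zeta(y)\ge1-|y|^{2\tau}$, every $f\in\mathcal F(r)$ satisfies
$$D[f]\ge\sum_{j\in S}\Big(\|f_j\|_2^2-\frac{\|f_j\|_{(\tau)}^2}{(2\pi m)^{2\tau}}\Big)\ge\frac{4\tau Kr^2}{4\tau+1}\sim\sqrt{2K}\,u\,\epsilon^2\|D\|_F.\tag{4.3}$$
Relations (4.2) and (4.3) show that $a^2(r)$ is asymptotically the value of the extremal problem.

## 5. Main results

### 5.1. Deterministic designs

For the upper bound we assume
$$d\to\infty,\qquad K/\log\log d\to\infty,\qquad K\epsilon^{-4}\ge(\log d)^{6(4\tau+1)}.\tag{5.1}$$
Fix $\delta\in(0,1/4)$ and put $\ell=\log d$, $J=\lceil\ell^4\rceil$ and $B=9K$. The design has two parts.

*Main part.* Divide $[0,1)$ into $J$ equal cells $I_c$, and regard each cell as a circle. Choose numbers $U_{ijc}\in[0,1)$ for $i\le B$, $j\le d$ and $c\le J$. For $s\in I_c$, let the $j$th coordinate of $t^{(i)}(s)$ be $s$ rotated within $I_c$ by $U_{ijc}/J$. Spend time $(1-\delta)/B$ on each map $t^{(i)}$. The numbers $U_{ijc}$ are fixed once and for all in Lemma 7.2.

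*Auxiliary part.* Let $B'=\lceil C_0K\ell\rceil$, and take signs $\sigma_{ij}=\pm1$ such that
$$\frac1{B'}\sum_{i\le B'}\Big(\sum_j\sigma_{ij}z_j\Big)^2\ge\frac12\sum_jz_j^2\tag{5.2}$$
for all $z\in\mathbb R^d$ with at most $K$ nonzero entries. Such signs exist for an absolute constant $C_0$ by [2]. Let the $j$th coordinate of $t^{(i,\pm)}(s)$ be $s$ if $\sigma_{ij}=\pm1$, and $0$ otherwise. Spend time $\delta/(2B')$ on each of these maps.

The test applies a weighted $\chi^2$ statistic to the main part. The auxiliary part checks the few directions that the main part misses. The test is written out in Section 7.2.

**Theorem 5.1.** *Let $\tau>1/2$, $\epsilon\le1$ and $K\epsilon^{-4}\to\infty$, and put $u=\sqrt K\,a(r)$.*

*(i) Lower bound. We have*
$$\gamma_{\rm det}\ge2\Phi(-u/2)+o(1),$$
*even if $S$ is known before the design is chosen. When $S$ is known, and in particular when $K=d$, the uniform design attains this bound.*

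*(ii) Upper bound. If (5.1) holds, then*
$$\gamma_{\rm det}\le2\Phi(-2u/27)+o(1).$$

**Remark 5.1.** Under (5.1), $\gamma_{\rm det}\to0$ if and only if $u\to\infty$, and $\gamma_{\rm det}\to1$ if and only if $u\to0$. The separation rate is therefore
$$r^\star\asymp(\epsilon^4/K)^{\tau/(4\tau+1)}.$$
It does not involve the number of inactive variables, and there is no transition at $b=1/2$. For any prescribed error in $(0,1)$, the radii given by (i) and (ii) differ by the factor $(27/4)^{2\tau/(4\tau+1)}$.

**Remark 5.2.** With $B$ maps, the main part retains a fraction $(1-\sqrt{K/B})^2$ of the energy, which is the lower edge of the Marchenko–Pastur law. It also multiplies the standard deviation of the statistic by $\sqrt{B/K}$. The choice $B=9K$ comes from $\max_{0\le y\le1}y(1-y)^2=4/27$.

### 5.2. Randomized designs

Put
$$\rho^2=Kr^2,\qquad M=r^{-1/\tau}/K,\qquad L=\log(e+M),\qquad x=\frac{\rho^2}{\epsilon^2L^2}.\tag{5.3}$$
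When $M\to\infty$ we use the following procedure. Fix $\delta\in(0,1/4)$ and set
$$N=\lceil ML\rceil,\qquad h=\frac{\epsilon L}{1-3\delta},\qquad h_i^2=(i-1+\delta)h^2,\qquad T_i=\frac{2\epsilon^2\log(iL^2)}{(1-2\delta)^2h_i^2}.$$
Draw independent uniform points $U_1,\dots,U_N$ in the cube. Spend time $1/L$ at the origin and time $T_i$ at $U_i$. Let $Y_0,Y_1,\dots,Y_N$ be the corresponding increments of $X$, divided by the times spent. The test is
$$\psi^{\max}=\mathbf 1\{|Y_i-Y_0|>(1-\delta)h_i\ \text{ for some }1\le i\le N\}.\tag{5.4}$$

**Theorem 5.2.** *Let $\tau>1/2$ and $r\to0$, with $1\le K\le d$ and $\epsilon>0$ arbitrary.*

*(i) Lower bound. If $M\to\infty$, then $\gamma_{\rm ran}\ge e^{-x}+o(1)$. If $M=O(1)$ and $x\to0$, then $\gamma_{\rm ran}\to1$.*

*(ii) Upper bound. If $M\to\infty$, then $\gamma_{\rm ran}\le e^{-x}+o(1)$. If $M=O(1)$ and $x\to\infty$, then $\gamma_{\rm ran}\to0$.*

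**Remark 5.3.** As $\epsilon\to0$, the separation rate is
$$r^\star\asymp\epsilon K^{-1/2}\log\big(e+\epsilon^{-1}K^{1/2-\tau}\big),$$
whatever $d$ is. Once $K\ge\epsilon^{-2/(2\tau-1)}$, the critical total norm $\rho$ is of the parametric order $\epsilon$.

## 6. Extended problem

Following [8], we may impose smoothness and separation on the whole signal. Let $\mathcal F^{ext}(r)\supset\mathcal F(r)$ be defined by replacing the constraints in (1.2) with
$$\sum_{j\in S}\|f_j\|_{(\tau)}^2\le K,\qquad\sum_{j\in S}\|f_j\|_2^2\ge Kr^2.$$

**Theorem 6.1.** *For the alternative $\mathcal F^{ext}(r)$, Theorem 5.1 holds unchanged. Theorem 5.2 holds with $M=r^{-1/\tau}$ in (5.3).*

Under the uniform design the two alternatives have the same boundaries [8]. Under randomized designs they can have different rates, since for $\mathcal F^{ext}(r)$ the logarithmic factor never disappears.

## 7. Proofs

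We prove the upper bounds for both alternatives at once. By passing to subsequences and using monotonicity in $r$, it suffices to prove Theorem 5.1 when $u$ has a limit in $(0,\infty)$. In that case
$$m\asymp(K\epsilon^{-4})^{1/(4\tau+1)}\to\infty.\tag{7.1}$$
Hence $r\to0$ and $\log K=o(m)$, and (5.1) gives $m\ge\ell^6/C$.

Similarly, monotonicity in $\epsilon$ allows us to assume in Theorem 5.2, when $M\to\infty$, that $x$ has a limit in $(0,\infty)$.

### 7.1. Properties of test statistics

We use Lemma 1 of [14]. For $\lambda_i\ge0$, independent standard normal $\eta_i$ and $z>0$, each of the events
$$\sum_i\lambda_i(\eta_i^2-1)>2|\lambda|_2\sqrt z+2|\lambda|_\infty z,\qquad\sum_i\lambda_i(\eta_i^2-1)<-2|\lambda|_2\sqrt z\tag{7.2}$$
has probability at most $e^{-z}$.

**Lemma 7.1.** *Let $Y=g+\xi$ in a real Hilbert space, let $A\ge0$ have finite rank, and put $q=\langle g,Ag\rangle$. Let $H>0$ satisfy $H\ge\|A\|_F$, and let $z\ge1$.*

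*(i) If $q=0$, then $\mathbb P(Q_A>4zH)\le e^{-z}$. If $q\ge8zH$, then $\mathbb P(Q_A\le4zH)\le3/z$.*

*(ii) Suppose that $\|A\|/\|A\|_F\to0$ and that $w$ has a positive finite limit. Consider the test $\mathbf 1\{Q_A>w\sqrt2\|A\|_F\}$. Its error probability is at most $\Phi(-w)+o(1)$ when $q=0$, and also uniformly over $q\ge(2w-o(1))\sqrt2\|A\|_F$.*

*Proof.* Write $Q_A(Y)=q+2\langle Ag,\xi\rangle+Q_A(\xi)$. The two random terms are centered and uncorrelated. Their variances are at most $4\|A\|q$ and $2\|A\|_F^2$. Part (i) follows from (7.2) and Chebyshev's inequality. In (ii), $Q_A(\xi)/(\sqrt2\|A\|_F)$ is asymptotically standard normal by Lyapunov's theorem. Under the alternative the linear term is $o_P(q)$, uniformly. ∎

Consider the local Fourier basis $e_{c,k}(s)=\sqrt J\,e^{2\pi\mathrm ikJs}\mathbf 1_{I_c}(s)$ and the $B\times d$ matrices
$$R_{c,k}=B^{-1/2}\big(e^{2\pi\mathrm ikU_{ijc}}\big)_{i,j}.$$
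Put $\theta_{c,k}=(\langle f_j,e_{c,k}\rangle)_{j\le d}$, with $f_j=0$ for $j\notin S$. A rotation multiplies each Fourier coefficient by a phase. Hence, for $k\ne0$,
$$B^{-1/2}\big(\langle f\circ t^{(i)},e_{c,k}\rangle\big)_{i\le B}=R_{c,k}\theta_{c,k}.\tag{7.3}$$

Let $0<|k|<m/J$. Call $(c,k)$ *$S$-defective* if
$$|R_{c,k}z|^2<\tfrac49(1-\delta)|z|^2$$
for some $z\in\mathbb C^d$ supported on $S$. This property is symmetric in $\pm k$.

**Lemma 7.2.** *Assume (5.1). There is $\kappa=\kappa(\delta)>0$ such that, for large $d$, the numbers $U_{ijc}$ can be chosen with the following property. Call a cell $c$ $S$-bad if the proportion of frequencies $0<|k|<m/J$ for which $(c,k)$ is $S$-defective exceeds $e^{-\kappa K}$. Then every $S$ of size $K$ has fewer than $\nu=\lceil4\ell/\kappa\rceil$ bad cells.*

*Proof.* We use the following case of the deviation inequality of Feldheim and Sodin [7, Corollary V.2.1]. If $Z$ is a $9K\times K$ matrix with independent entries uniform on the unit circle, then
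$$\mathbb P\big(\lambda_{\min}(Z^*Z)<4(1-\delta)K\big)\le e^{-2\kappa K}$$
for some $\kappa=\kappa(\delta)>0$ and all large $K$.

Draw the $U_{ijc}$ independently and uniformly. Each $(c,k)$ is $S$-defective with probability at most $e^{-2\kappa K}$. By Markov's inequality, a cell is $S$-bad with probability at most $e^{-\kappa K}$. Different cells are independent, and $\log J\le\kappa K/2$ eventually. The probability that some $S$ has at least $\nu$ bad cells is therefore at most
$$d^KJ^\nu e^{-\kappa K\nu}\le e^{K\ell-\kappa K\nu/2}\le e^{-K\ell}<1.\qquad∎$$

Let $P_{c,k}$ be the projection on $e_{c,k}$. Define
$$D_c=\sum_{k\ne0}\zeta(kJ/m)P_{c,k},\qquad D^S={\sum}'\zeta(kJ/m)P_{c,k},\qquad E=D-\sum_cD_c,$$
where $\sum'$ runs over the $S$-defective pairs in cells that are not $S$-bad. These are real symmetric operators of finite rank. Let $E_+$ be the positive part of $E$.

The next two lemmas are proved in Section 7.4.

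**Lemma 7.3.** *If $m\ge J$, then $\|D_c\|_F^2\le2m/J$, $\ \|D^S\|_F^2\le2me^{-\kappa K}$ and $\|E\|_F^2\le CJ$.*

**Lemma 7.4.** *Let $r\le1$, and let $f$ belong to either alternative, with the corresponding value of $M$. If $U$ is uniform on the cube, then for all $y\in\mathbb R$ and $A>0$,*
$$\mathbb E\min\{(f(U)-y)^2,A^2\}\ge\rho^2\Big(1-\frac{C(1+M)\rho^2}{A^2}\Big),$$
*where $C$ depends only on $\tau$.*

### 7.2. Upper bound

*Proof of Theorem 5.1(ii).*

**The auxiliary test.** Let $Y_i^\pm$ be the observations (3.1) along $t^{(i,\pm)}$. Then
$$Y_i'=\frac{Y_i^+-Y_i^-}{\sqrt2}=\frac1\epsilon\sqrt{\frac{\delta}{4B'}}\ \sum_{j\in S}\sigma_{ij}\big(f_j-f_j(0)\big)+\xi_i',$$
with independent standard white noises $\xi_i'$. Let $P$ be the projection on functions of mean zero. For $A\ge0$ put
$$Q_A'=\sum_{i\le B'}Q_{PAP}(Y_i').$$
The operator defining $Q'_A$ has Hilbert–Schmidt norm at most $\sqrt{B'}\|A\|_F$. Apply (5.2) to the coefficients of the $f_j$ along each eigenvector of $A$. This gives
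$$\mathbb E_fQ_A'\ge\frac{\delta}{8\epsilon^2}A[f].\tag{7.4}$$

Let $\mathcal A$ consist of $E_+,D_1,\dots,D_J$, with $z_A=2\log J$, and of all the operators $D^S$, with $z_A=2K\ell$. The auxiliary test rejects if
$$Q_A'>4z_A\sqrt{B'}\|A\|_F\quad\text{for some }A\in\mathcal A.$$
By Lemma 7.1(i), its type I error is at most $(J+1)J^{-2}+d^{-K}\to0$. By the same lemma and (7.4), it rejects with probability $1-o(1)$, uniformly, unless
$$A[f]\le64\,\delta^{-1}\epsilon^2z_A\sqrt{B'}\|A\|_F\quad\text{for all }A\in\mathcal A.\tag{7.5}$$

It remains to treat the alternatives that satisfy (7.5). For these, put
$$\Delta(f)=E_+[f]+\nu\max_cD_c[f]+D^S[f].$$
Lemma 7.3, (5.1) and (7.1) give
$$\frac{\Delta(f)}{\epsilon^2\sqrt{Km}}\le C\Big(\frac{\ell^{5/2}\log\ell}{\sqrt m}+\frac{\log\ell}{\sqrt\ell}+K\ell^{3/2}e^{-\kappa K/2}\Big)\to0.\tag{7.6}$$

**The main test.** Let $Y=(Y_1,\dots,Y_B)$ be the observations (3.1) along the maps $t^{(i)}$. Let $A_1$ be the direct sum of $B$ copies of $\sum_cD_c$. Then $\|A_1\|\le1$, and Lemma 7.3 gives
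$$\|A_1\|_F\sim3\sqrt K\,\|D\|_F\asymp\sqrt{Km}.$$
The main test rejects if $Q_{A_1}(Y)>w\sqrt2\|A_1\|_F$, where $w=(1-\delta)^2\,2u/27$.

Each $D_c$ vanishes on constants, so the statistic has mean zero under the null hypothesis. Under the alternative, by (7.3), its mean is
$$q=\frac{1-\delta}{\epsilon^2}\sum_c\sum_{k\ne0}\zeta(kJ/m)\,|R_{c,k}\theta_{c,k}|^2.$$
Keep only the pairs that are not $S$-defective. Every defective pair either lies in one of fewer than $\nu$ bad cells or is counted in $D^S$. Moreover, $\sum_cD_c[f]\ge D[f]-E_+[f]$. Hence
$$q\ge\frac{4(1-\delta)^2}{9\epsilon^2}\big(D[f]-\Delta(f)\big).$$
Inequality (4.3) also holds on $\mathcal F^{ext}(r)$. Together with (7.6), it yields
$$\frac q{\sqrt2\|A_1\|_F}\ge\frac4{27}(1-\delta)^2u-o(1)=2w-o(1).$$

Reject when either test rejects. By Lemma 7.1(ii), the total error is at most $2\Phi(-w)+o(1)$. Letting $\delta\to0$ completes the proof. ∎

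When $S$ is known, the uniform design provides independent observations of the coefficients of the $f_j$, $j\in S$, at noise level $\epsilon$. Apply Lemma 7.1(ii) to $K$ copies of $D$, with $w=u/2$, and use (4.3). This proves the attainment claim in Theorem 5.1(i).

*Proof of Theorem 5.2(ii).* First let $M\to\infty$. Then $\log N\sim L$ and
$$\sum_{i\le N}\frac{\log(iL^2)}{i-1+\delta}\sim\frac{L^2}2.$$
The total time used tends to $(1-3\delta)^2/(1-2\delta)^2<1$, so the design is admissible.

**Type I error.** The variance of $Y_0$ is $\epsilon^2L=o(h_1^2)$. Thus $|Y_0-f_0|\le\delta h_1$ with probability tending to one. Also,
$$\sum_{i\le N}\mathbb P\big(|Y_i-f_0|>(1-2\delta)h_i\big)\le\sum_{i\le N}\frac2{iL^2}\to0.$$

**Type II error.** Condition on $Y_0=y$ and put $p_i=\mathbb P(|f(U)-y|>h_i)$. For every real $z$,
$$\sum_{i\le N}\mathbf 1\{|z|>h_i\}\ge h^{-2}\min\{z^2,Nh^2\}-\delta.$$
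Since $(1+M)\rho^2/(Nh^2)=O(1/L)$, Lemma 7.4 gives
$$\sum_ip_i\ge(1-3\delta)^2x-\delta-o(1),$$
uniformly in $f$ and $y$.

The probability that no $i$ satisfies $|f(U_i)-y|>h_i$ is at most $\exp(-\sum_ip_i)$. If some $i$ does, take the first one. Then (5.4) rejects unless the noise in $Y_i$ exceeds $\delta h_i$ in absolute value. This has probability $O(1/\log L)$ by Chebyshev's inequality. Letting $\delta\to0$ gives $\gamma_{\rm ran}\le e^{-x}+o(1)$.

Now let $M=O(1)$ and $\rho/\epsilon\to\infty$. Lemma 7.4, with $A$ a large multiple of $\rho$, shows that $\mathbb P(|f(U)-f(0)|>\rho/2)$ is bounded away from zero. Divide the time equally between the origin and $\lfloor\sqrt{\rho/\epsilon}\rfloor$ independent uniform points. By Chebyshev's inequality, all noise terms are smaller than $\rho/16$ in absolute value with probability tending to one. Hence the test $\mathbf 1\{\max_i|Y_i-Y_0|>\rho/4\}$ has vanishing total error. ∎

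### 7.3. Lower bound

We take $f_0=0$ and $S=\{1,\dots,K\}$. Suppose that a prior gives mass $1-o(1)$ to the alternative and has likelihood ratio $\Lambda$ with respect to $f=0$. Then every test has total error at least $\mathbb E_0\min(1,\Lambda)-o(1)$.

#### Deterministic designs

Here the prior is adapted to the design. Let $v_k=v_{-k}\ge0$ be given. On the indices $(j,k)$ with $j\le K$ and $0<|k|<m$, define
$$V=\operatorname{diag}(v_k),\qquad\mathcal X\theta=\sum_{j,k}\theta_{jk}\,\phi_k(t_j(\cdot))\in L_2[0,1].$$
Call $\{(j,k),(j,-k)\}$ a *pair*. For a matrix $\Gamma$, let $\pi(\Gamma)$ be the vector that lists the sums of its diagonal entries over the pairs.

**Lemma 7.5.** *For every design there is a covariance matrix $\Gamma$ such that $\pi(\Gamma)=\pi(V)$ and*
$$\|\Gamma\|\le\tfrac94\|V\|,\qquad\|\mathcal X\Gamma\mathcal X^*\|\le\|V\|,\qquad\|\mathcal X\Gamma\mathcal X^*\|_F\le\|V\|_F.\tag{7.7}$$

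*Proof.* For a set $\mathcal Q$ of pairs, let $G$ be the corresponding principal submatrix of $\mathcal X^*\mathcal X$. Let $H=\frac12(3I-G)_+$, extended by zero to the other indices, and put $\Gamma_{\mathcal Q}=HVH$.

We have $\|H\|\le3/2$. Since $y(3-y)_+^2\le4$ for $y\ge0$, the operator $\mathcal XH$ is a contraction. Hence $\Gamma_{\mathcal Q}$ satisfies (7.7).

Since $\phi_k^2+\phi_{-k}^2=2$, the two diagonal entries of $G$ in a pair sum to $2$. As $H\ge\frac12(3I-G)$, those of $H$ sum to at least $2$, and so do their squares. Therefore $\pi(\Gamma_{\mathcal Q})\ge\pi(V)$ on $\mathcal Q$, while $\pi(\Gamma_{\mathcal Q})=0$ off $\mathcal Q$.

Given any vector $y$ indexed by the pairs, take $\mathcal Q=\{y>0\}$. Then
$$\langle y,\pi(\Gamma_{\mathcal Q})\rangle\ge\langle y,\pi(V)\rangle.$$
By the separation theorem, $\pi(V)$ is a convex combination of the vectors $\pi(\Gamma_{\mathcal Q})$. The same combination of the matrices $\Gamma_{\mathcal Q}$ satisfies (7.7), because norms are convex. ∎

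*Proof of Theorem 5.1(i).* Fix $\delta\in(0,1/4)$ and take $v_k=(1+\delta)^{-1}v_k((1+\delta)r)$. These vanish for $|k|\ge m$, and $\|V\|\le Cr^2/m$. Let $\theta\sim\mathcal N(0,\Gamma)$, with $\Gamma$ from Lemma 7.5, and put $f_j=\sum_k\theta_{jk}\phi_k$.

Since $\pi(\Gamma)=\pi(V)$, (4.2) gives, for every $j$,
$$\mathbb E\|f_j\|_2^2\sim(1+\delta)r^2,\qquad\mathbb E\|f_j\|_{(\tau)}^2\to(1+\delta)^{-1}.$$
Both squared norms are Gaussian quadratic forms. By (7.7), the largest weight of each is at most $C/m$ times its mean. Thus (7.2) gives
$$\mathbb P(f\notin\mathcal F(r))\le2Ke^{-m/C}\to0.$$

Let $\lambda_i$ be the eigenvalues of $\epsilon^{-2}\mathcal X\Gamma\mathcal X^*$, and put $\omega^2=\frac12\sum_i\lambda_i^2$. By (7.7) and (4.2),
$$\max_i\lambda_i\le\frac{Cr^2}{m\epsilon^2}\le\frac{C}{\sqrt{Km}}\to0,\qquad\omega^2\le(1+\delta)^{2+1/\tau}u^2+o(1).$$
Under $f=0$, with independent standard normal $\eta_i$,
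$$\log\Lambda=\frac12\sum_i\Big(\frac{\lambda_i\eta_i^2}{1+\lambda_i}-\log(1+\lambda_i)\Big)=\frac12\sum_i\lambda_i(\eta_i^2-1)-\frac{\omega^2}2+o_P(1).$$
The central limit theorem gives $\mathbb E_0\min(1,\Lambda)=2\Phi(-\omega/2)+o(1)$ along any sequence of designs. Let $\delta\to0$. The bound extends to $\mathcal F^{ext}(r)$ by inclusion. ∎

#### Randomized designs

*Proof of Theorem 5.2(i).* The class $\mathcal F^{ext}(r)$ contains $\sqrt K$ times the class (1.2) with one component. Its lower bound therefore follows from the case $K=1$ with noise level $\epsilon/\sqrt K$. So we consider only $\mathcal F(r)$.

Our priors will not depend on the design. By conditioning on the seed, it suffices to bound the Bayes error uniformly over deterministic designs.

If $M=O(1)$ and $x\to0$, take $f_j=\pm r\phi_1$ with independent signs. By convexity, the Kullback divergence from the null law to the mixture is at most
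$$\mathbb E\|f\circ t\|_2^2/(2\epsilon^2)\le\rho^2/\epsilon^2\to0.$$
This settles that case. From now on $M\to\infty$ and $\rho^2/\epsilon^2=O(L^2)$.

**Prior.** Fix $\delta\in(0,1/4)$. Take a smooth function $\chi$, compactly supported in $(0,1)$, with $\int\chi=0$, $|\chi|\le1$ and $\|\chi\|_2^2\ge1-\delta$. Divide $[0,1]$ into $n=\lfloor c_0r^{-1/\tau}\rfloor$ cells, and put $\chi_c(s)=\chi(ns-c+1)$.

Every linear combination $g$ of the $\chi_c$ satisfies $\|g\|_{(\tau)}\le Cn^\tau\|g\|_2$. For integer orders this follows from the disjoint supports, and in general from Hölder's inequality. Choose $c_0$ so that $\|g\|_2\le2r$ implies $\|g\|_{(\tau)}\le1$.

For $y\in[\delta L,(1-\delta)L]$ put
$$p=\frac1{\lceil Ke^y\rceil},\qquad\beta=\frac{1+\delta}{\|\chi\|_2^2},\qquad A^2=\frac{\beta r^2}p.$$
Under the prior $\Pi_y$ the components $f_j=\sum_c\theta_{jc}\chi_c$ are independent. An *active* cell has $\theta_{jc}=\pm A$ with an independent fair sign, and the other cells have $\theta_{jc}=0$. Active cells are chosen independently in disjoint groups, as follows.

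* **Case 1: $K\le L^5$.** Each cell is a group, and is active with probability $p$.
* **Case 2: $K>L^5$.** For each $j$, form $\lfloor np\rfloor$ groups of $1/p$ cells. Exactly one uniformly chosen cell in each group is active.

If $N_j$ cells of $f_j$ are active, then $\|f_j\|_2^2=(1+\delta)r^2N_j/(np)$. Since $np\ge e^{\delta L}/C$, we get $\Pi_y(\mathcal F(r))\to1$ uniformly in $y$. This follows from Chernoff's bound and a union bound in Case 1, and is immediate in Case 2.

Finally, draw $y$ with density $\varpi(y)=2y/((1-2\delta)L^2)$ on its range.

**One cell.** Put
$$T_{jc}=\epsilon^{-2}\int\chi_c^2(t_j(s))\,ds,\qquad W_{jc}=\epsilon^{-2}\int\chi_c(t_j(s))\,dX(s),$$
$$\Lambda_{jc}=e^{-A^2T_{jc}/2}\cosh(AW_{jc}).$$
For each fixed $j$ we have $\sum_cT_{jc}\le\epsilon^{-2}$, and the $W_{jc}$ are independent $\mathcal N(0,T_{jc})$ under $f=0$.

Let $H=e^{(1-\delta)y}$, $\bar\Lambda_{jc}=\min(\Lambda_{jc},H)$ and $b_{jc}=1-\mathbb E_0\bar\Lambda_{jc}$. The derivative of $\Lambda_{jc}$ in $W_{jc}$ is at most $A\Lambda_{jc}$ in absolute value. Using $\mathbb E_0\Lambda_{jc}=1$ and the Gaussian Poincaré inequality, we obtain
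$$\mathbb E_0\bar\Lambda_{jc}^2\le H,\qquad\operatorname{Var}_0\bar\Lambda_{jc}\le HA^2T_{jc}.\tag{7.8}$$

When $H^\delta\ge4$, every $z\ge0$ satisfies
$$(z-H)_+\le2H^{-\delta}\big(z^{1+\delta}-1-(1+\delta)(z-1)\big).$$
By convexity, $\mathbb E_0\Lambda_{jc}^{1+\delta}\le\exp\{\delta(1+\delta)A^2T_{jc}/2\}$. Since $e^z-1\le ze^z$, it follows that
$$b_{jc}\le2A^2T_{jc}\,e^{-2\delta^3y}\qquad\text{if }A^2T_{jc}\le2(1-2\delta)y.\tag{7.9}$$
In particular, for large $L$, we always have $0\le b_{jc}\le\min(1,A^2T_{jc})$.

**Likelihood ratio.** For a group $G$ put
$$Z_G=1+p\sum_{(j,c)\in G}(\bar\Lambda_{jc}-1).$$
Set
$$x(y)=p\sum_{j,c}b_{jc},\qquad\eta=K^2p^2A^2H\epsilon^{-2}\le CL^2e^{-\delta^2L}\to0.$$
By (7.8), the variances of the $Z_G$ belonging to one coordinate sum to at most $\eta/K^2$. These $Z_G$ are independent. Minkowski's inequality across coordinates then gives
$$\operatorname{Var}_0\sum_GZ_G\le\eta,\qquad\sum_G\operatorname{Var}_0Z_G\le\eta.$$
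Moreover, $\sum_G(1-\mathbb E_0Z_G)^2$ is at most $Kp^2A^2\epsilon^{-2}\le\eta$ in Case 1. In Case 2 it is at most $K(pA^2\epsilon^{-2})^2\le CL^4/K\to0$. Thus $\sum_G(Z_G-1)^2=o_P(1)$, and
$$\sum_G\log Z_G\ge-x(y)-o_P(1).\tag{7.10}$$
Here and below, the remainders are uniform in $y$ and in the design.

The likelihood ratio of a fixed $f$ drawn from the prior is
$$\exp\Big\{\sum_{j,c}\big(\theta_{jc}W_{jc}-\tfrac12\theta_{jc}^2T_{jc}\big)-\mathcal I\Big\},\qquad\mathcal I=\epsilon^{-2}\sum_{j<j'}\int f_j(t_j(s))f_{j'}(t_{j'}(s))\,ds.$$
Multiply it by the product of the factors $\bar\Lambda_{jc}/\Lambda_{jc}\le1$ over the active cells, and integrate with respect to $\Pi_y$. The likelihood ratio $\Lambda_y$ of $\Pi_y$ therefore satisfies
$$\Lambda_y\ge\Big(\prod_GZ_G\Big)\,\widetilde{\mathbb E}\,e^{-\mathcal I}\ge\Big(\prod_GZ_G\Big)\exp\big(-\widetilde{\mathbb E}|\mathcal I|\big).$$
Here $\widetilde{\mathbb E}$ refers to a law of $\theta$ that depends on the data. Under this law the groups are independent, and a cell $(j,c)\in G$ is active with probability $p\bar\Lambda_{jc}/Z_G$.

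With probability tending to one, all $Z_G\ge1/2$. On that event, writing $c_j(s)$ for the cell that contains $t_j(s)$,
$$\widetilde{\mathbb E}|\mathcal I|\le\frac1{2\epsilon^2}\int\Big(\sum_{j\le K}2pA\,\bar\Lambda_{j,c_j(s)}\Big)^2ds.$$
By (7.8), the right side has null expectation at most $2\eta$. With (7.10), this gives $\log\Lambda_y\ge-x(y)-o_P(1)$. By concavity of $\min(1,\cdot)$ and Jensen's inequality, the Bayes error of the mixed prior is at least
$$\int e^{-x(y)}\varpi(y)\,dy-o(1)\ge\exp\Big(-\int x(y)\varpi(y)\,dy\Big)-o(1).\tag{7.11}$$

**Averaging over the amplitude.** Fix $(j,c)$ and write $T=T_{jc}$, which does not depend on $y$. The values of $y$ covered by (7.9) contribute at most $2\beta r^2Te^{-2\delta^4L}$ to $\int p\,b_{jc}\,\varpi\,dy$.

If other values exist, let $y_0\ge\delta L$ be their infimum. For large $L$ we have $A^2\le\beta(1+\delta)\rho^2e^y$, so
$$y_0e^{-y_0}\le\frac{\beta(1+\delta)\rho^2T}{2(1-2\delta)}.$$
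Since $p\,b_{jc}\le e^{-y}/K$, these values contribute at most
$$\frac{2(y_0+1)e^{-y_0}}{(1-2\delta)KL^2}\le\Big(1+\frac1{\delta L}\Big)\frac{\beta(1+\delta)\,r^2T}{(1-2\delta)^2L^2}.$$
Sum over $(j,c)$ and use $\sum_{j,c}T_{jc}\le K\epsilon^{-2}$. We obtain
$$\int x(y)\varpi(y)\,dy\le\frac{(1+\delta)^2}{(1-\delta)(1-2\delta)^2}\,x+o(1).$$
Insert this in (7.11) and let $\delta\to0$. This completes the proofs of Theorems 5.2 and 6.1. ∎

### 7.4. Appendix

*Proof of Lemma 7.3.* The first two bounds follow by counting frequencies, since $0\le\zeta\le1$.

For the third, add the zero frequencies, with weight one, to $D$ and to every $D_c$. Call the resulting difference $\tilde E$. Then $\|E-\tilde E\|_F\le1+\sqrt J$. With $e_n(s)=e^{2\pi\mathrm ins}$,
$$\|\tilde E\|_F^2=\sum_{n,c,k}\big(\zeta(n/m)-\zeta(kJ/m)\big)^2\,|\langle e_{c,k},e_n\rangle|^2.$$
Put $h=n-kJ$. The terms with $h=0$ vanish, and otherwise $|\langle e_{c,k},e_n\rangle|^2\le J/h^2$. For fixed $h$, at most $6m/J$ values of $k$ give a nonzero difference. Each difference is at most $\min(1,2\tau|h|/m)$ in absolute value. Therefore
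$$\|\tilde E\|_F^2\le6mJ\sum_{h\ne0}\min\big(h^{-2},4\tau^2m^{-2}\big)\le CJ.\qquad∎$$

*Proof of Lemma 7.4.* We first shrink the components to $g_j=\lambda_jf_j$, with $0<\lambda_j\le1$, so that
$$\sum_j\|g_j\|_2^2=\rho^2,\qquad\|g_j\|_\infty^2\le CM\rho^2.\tag{7.12}$$
For $\mathcal F(r)$ take $\lambda_j=r/\|f_j\|_2$. For $\mathcal F^{ext}(r)$ take a common factor.

To check the second bound, suppose that $\|g\|_{(\tau)}\le R$ and $\|g\|_2\le Rr$. Split the Fourier series of $g$ at frequency $\lceil r^{-1/\tau}\rceil$ and apply the Cauchy–Schwarz inequality to each part. Since $\tau>1/2$, this gives $\|g\|_\infty^2\le CR^2r^{2-1/\tau}$. Use this with $R=1$ for $\mathcal F(r)$ and with $R=\sqrt K$ for $\mathcal F^{ext}(r)$.

Let $\Delta_j$ be the difference of the values of $f_j$ at two independent uniform points. Let $Z$ be standard normal, and put
$$F(z)=\sum_{j\in S}\mathbb E\big(1-\cos(\sqrt2\,z\Delta_j/A)\big).$$
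For real $v$,
$$\min(v^2/A^2,1)\ge1-e^{-v^2/A^2}=\mathbb E\big(1-\cos(\sqrt2\,Zv/A)\big).$$
The coordinates of $U$ are independent, and $|z|\le e^{-(1-|z|^2)/2}$ for every complex $z$. So the characteristic function of $f(U)-y$ at $\sqrt2z/A$ has modulus at most $e^{-F(z)/2}$. Hence
$$A^{-2}\,\mathbb E\min\{(f(U)-y)^2,A^2\}\ge\mathbb E\big(1-e^{-F(Z)/2}\big).\tag{7.13}$$

The quantity $\mu=\mathbb EF(Z)=\sum_j\mathbb E(1-e^{-\Delta_j^2/A^2})$ can only decrease when $f_j$ is replaced by $g_j$. By (7.12),
$$\mu\ge\mu_0:=2\rho^2/A^2-CM\rho^4/A^4.$$
If $\mu_0\le0$, the claim is trivial. Otherwise, the inequality $1-\cos(zv)\le C(1+z^2)(1-e^{-v^2/2})$ gives $F(z)\le C(1+z^2)\mu$, and so $\mathbb EF^2(Z)\le C\mu^2$. Replacing $F$ by the smaller function $(\mu_0/\mu)F$, we see that the right side of (7.13) is at least $\mu_0/2-C\mu_0^2$. Multiplying by $A^2$ proves the lemma. ∎

## References

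1. Arias-Castro, E. (2012). Detecting a vector based on linear measurements. *Electron. J. Stat.* **6**.
2. Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* **28**.
3. Baron, D., Duarte, M., Wakin, M., Sarvotham, S. and Baraniuk, R. (2009). Distributed compressive sensing. arXiv:0901.3403.
4. Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* **20**.
5. Cranley, R. and Patterson, T. N. L. (1976). Randomization of number theoretic methods for multiple integration. *SIAM J. Numer. Anal.* **13**.
6. Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35**.
7. Feldheim, O. N. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* **20**.
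8. Gayraud, G. and Ingster, Yu. (2012). Detection of sparse additive functions. *Electron. J. Stat.* **6**. arXiv:1011.6369.
9. Goldreich, O. (2014). On multiple input problems in property testing. *Proc. APPROX/RANDOM*.
10. Ingster, Yu. and Lepski, O. (2003). Multichannel nonparametric signal detection. *Math. Methods Statist.* **12**.
11. Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
12. Jamieson, K., Haas, D. and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
13. Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.
14. Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**.
15. Lee, J. C. H. and Valiant, P. (2019). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.
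16. Saad, E. M., Verzelen, N. and Carpentier, A. (2023). Active ranking of experts based on their performances in many tasks. arXiv:2306.02628.
17. Zahedi, R., Pezeshki, A. and Chong, E. K. P. (2011). Measurement design for detecting sparse signals. arXiv:1107.1824.
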